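# Bootstrapping Amplifies Divergence: Generalization of Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive methods such as BYOL learn good representations, although nothing in their loss keeps classes apart. We prove a generalization theorem for BYOL with a linear predictor and squared loss, in the regime where the student is fitted between teacher updates. The key fact is that the Gram matrix of the class centers obeys a *matrix logistic inequality*, for every encoder architecture and every momentum. An initial divergence of order $\varepsilon$ is therefore amplified to $1-O(\varepsilon)$, after which the downstream error stays $O(\varepsilon)$ forever. Here $\varepsilon$ is the rate at which augmentation changes the label, divided by the rate at which it mixes each class. Both the threshold and the error are optimal up to constants. The proof uses no hidden objective and no eigenfunctions, and it extends to inexact students and non-reversible pairs of views. For ReLU networks of fixed depth and unrestricted width, polynomially many unlabeled images suffice, provided that some network of bounded norm approximates the labels.

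## 1 Introduction

Many successful self-supervised learning (SSL) algorithms use no negative samples. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train a student to predict, from one view of an image, the embedding that a teacher gives to another view. The teacher is a copy or a moving average of the student. A constant encoder solves this task perfectly, yet training produces representations that separate the classes.

Generalization theory has not kept up with these methods. Huang et al. (2023) reduce the downstream error to three factors: alignment of positive samples, divergence of class centers, and concentration of the augmentation. They derive divergence from the repulsive terms of the InfoNCE and cross-correlation losses. BYOL has no such term. They observe experimentally that divergence improves under SimSiam anyway, and leave the explanation open. A bound in terms of the loss cannot supply it, since collapse minimizes the prediction loss. Moreover, the updates are in general not the gradient of any other smooth objective (Ponce et al., 2025).

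This leaves three questions. What pushes the classes apart? Why does repeated distillation of a poor teacher give a good student, as Grill et al. anticipated? And why does this survive indefinite training on a fixed dataset?

We answer them by following the class centers instead of a loss. Regression on a second view damps the variation inside each class and nearly preserves the centers. Weight decay on the predictor then makes the encoder enlarge the weak directions of its prediction. Together these effects give, for the normalized Gram matrix $N_t$ of the centers,

$$N_{t+1}\succeq N_t+h_t\,(N_t-N_t^2-\varepsilon I),\qquad h_t>0.$$

Once the smallest eigenvalue exceeds a multiple of $\varepsilon$, it rises to $1-O(\varepsilon)$ and stays there.

Our contributions are: 1) this inequality, and an error bound that holds uniformly in time (Section 3); 2) a proof that its hypotheses hold at stationary points and for deep ReLU networks trained on finite samples (Section 4); 3) matching lower bounds, and a proof that the predictor is necessary (Section 5).

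## Related Work

**Generalization of Contrastive SSL.** HaoChen et al. (2021) bound the error of spectral contrastive learning by label inconsistency divided by a spectral gap. Our bound has the same form. It needs a weakly informative initialization, but does not require the network to represent eigenfunctions. Restricting expansion assumptions to a function class follows Saunshi et al. (2022) and HaoChen & Ma (2023). Wei et al. (2021) show that expansion lets self-training improve a pseudolabeler.

**Theory of Non-Contrastive SSL.** Tian et al. (2021) study linear networks. They discovered the balance between predictor and encoder and proposed the square-root predictor, which Richemond et al. (2023) develop further. Our condition (T1) is a form of that relation. Zhuo et al. (2023) view the predictor as a spectral filter that raises effective rank, assuming aligned eigenspaces. Wen & Li (2022) analyze a nonlinear network on a specific feature model.

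The closest results describe the learned subspace. Tang et al. (2023) find a monotone trace objective for symmetric transitions. Dai et al. (2026) identify exact linear-predictor updates with subspace iteration. Arbel et al. (2026) relate non-collapsed stable equilibria to canonical correlation subspaces, and show that collapsed equilibria can also be stable. We know of no earlier finite-sample classification guarantee for these dynamics with deep encoders and general augmentations.

## 2 Problem Formulation

Given a random image $\omega$, two views $x\sim A(\omega)$ and $x^+\sim A^+(\omega)$ are drawn independently. We assume that they have the same marginal law. The usual case $A=A^+$ is called *symmetric*. Any pair with equal marginals, such as consecutive frames of a stationary video, fits the general case with $\omega=x^+$.

We write $|\cdot|$ for the Euclidean norm. For square-integrable functions of a view, put

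$$\|f\|^2=\mathbb E|f(x)|^2,\qquad \langle f,g\rangle=\mathbb E[f(x)g(x)^\top],\qquad \Sigma_f=\langle f,f\rangle .$$

For scalar $\varphi$, let $\mathcal E(\varphi)=\mathbb E\operatorname{Var}(\varphi(x)\mid\omega)$. This is half the usual alignment loss.

Each view lies in one of $K\ge2$ classes $C_k$, of probability $p_k>0$. The *label leak* is

$$\alpha=\max_k\mathbb P[x^+\notin C_k\mid x\in C_k].$$

The coordinates of $y=(1_{C_k}/\sqrt{p_k})_{k\le K}$ are an orthonormal basis of the space $V_y$ of class-constant functions. As in Huang et al. (2023), an encoder is evaluated by the error probability $\operatorname{Err}(G_f)$ of the classifier

$$G_f(x)=\arg\min_k|f(x)-\mu_k|,\qquad \mu_k=\mathbb E[f(x)\mid x\in C_k].$$

**The algorithm.** Fix $d\ge K$ and a weight decay $\eta>0$. Given a teacher $g_t$, the student's encoder $f_t$, with values in $\mathbb R^d$, and predictor $W_t\in\mathbb R^{d\times d}$ are trained on

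$$\mathcal L(f,W;g_t)=\mathbb E|Wf(x)-g_t(x^+)|^2+\eta\|W\|_F^2,\qquad \|f\|^2\le d. \tag{1}$$

We write $u_t=W_tf_t$ for the prediction. For a rate $\beta\in(0,1]$, the teacher becomes

$$g_{t+1}=(1-\beta)g_t+\beta(f_t+e_t). \tag{2}$$

Averaging outputs gives $e_t=0$. So does averaging weights, if $\beta=1$ or the encoder is linear in its weights. Otherwise $e_t$ is the discrepancy, which we require to be small.

The loss is invariant under $(f,W)\mapsto(Of,WO^\top)$ for orthogonal $O$. This ambiguity must be fixed before averaging, since $f$ and $-f$ are equally good. We take $W\succeq0$, the choice closest to the identity.

Compared with practice, the predictor here is linear, normalization is over the data rather than per sample, and the student is fitted between updates. We do not analyze MLP predictors, the per-sample cosine loss, or the optimization of the hidden layers.

## 3 Generalization Guarantee of Non-Contrastive SSL

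We first measure divergence on a scale that also registers very weak signals.

**Definition 1 (Divergence).** Let $M=\langle f,y\rangle$, whose columns are $\sqrt{p_k}\,\mu_k$. For $f\neq0$, set

$$\operatorname{Div}(f)=\lambda_{\min}(M^\top M)/\|\Sigma_f\|_{\rm op}\in[0,1].$$

If $\Sigma_f=I$, this is the smallest fraction of a class-constant function's squared norm that linear regression on $f$ explains. It is positive exactly when the centers are linearly independent. Values near one force nearly orthogonal centers and a small error.

**Lemma 3.1.** $\operatorname{Err}(G_f)\le 9\,(1-\operatorname{Div}(f))$.

All proofs are in the appendix. Next we describe the augmentation and the student. Distances between functions are in $L^2$.

**Definition 2 (Concentration).** Let $\gamma\in(0,1]$ and $\nu\ge0$. The augmentation is *$(\gamma,\nu)$-concentrated on a family $\Phi$* if

$$\operatorname{dist}(\varphi,V_y)^2\le \mathcal E(\varphi)/\gamma+\nu\qquad\text{for all }\varphi\in\Phi .$$

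The left side is the within-class variance. An intra-class spectral gap $\gamma$ gives this for all functions, with $\nu=0$. Section 3.1 treats augmentations whose views never overlap.

**Definition 3 (Trained student).** Put $u=Wf$ and $r=g(x^+)-u(x)$. The student is *$\zeta$-trained* against $g$, relative to a subspace $V$ (by default $V_y$), if:

- **(T1)** either $u=0$, or $\|f\|^2=d$ and $W$ is a positive multiple of $\Sigma_f^{1/2}$;
- **(T2)** $\mathbb E[(w^\top r)(w^\top u)]\ge0$ for all $w\in\mathbb R^d$;
- **(T3)** $|\mathbb E[r\,v(x)]|\le\zeta$ for all $v\in V$ with $\|v\|=1$.

Condition (T1) comes from splitting $u$ between encoder and predictor at the least cost in weight decay. Condition (T2) says that shrinking an output direction does not improve the fit. Condition (T3) says that adding a class-dependent constant improves it very little. Section 4 derives all three from training without labels. None requires $u$ to be close to $\mathbb E[g(x^+)\mid x]$.

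For use with finite samples, we state the key step for any $K$-dimensional space $V$ with orthonormal basis $\mathbf v$. Define

$$B_g=\mathbb E[g(x^+)\mathbf v(x)^\top],\qquad N(g)=B_g^\top B_g .$$

For $V=V_y$, this is the weighted Gram matrix of the centers, up to label leak. Call $u$ *$(\gamma,\nu,\tau)$-admissible* if every $\varphi=w^\top u$ with $|w|\le1$ and $\|\varphi\|\le1$ satisfies, for all unit $v\in V$,

$$\operatorname{dist}(\varphi,V)^2\le\frac{\mathcal E(\varphi)}\gamma+\nu,\qquad \mathbb E[\varphi(x^+)(v(x^+)-v(x))]\le\frac{\mathcal E(\varphi)}{16}+\tau. \tag{3}$$

**Lemma 3.2 (Logistic inequality).** Let $\Sigma_g\preceq I$ and $u=Sf$ with $S=\Sigma_f^{1/2}$. Suppose that $u$ satisfies (T2) and (T3) and is $(\gamma,\nu,\tau)$-admissible. Then $S\preceq I$. Moreover, let $\varepsilon\ge\nu+(16\tau+82\zeta)/\gamma$ and $N=N(g)$. For every $b\in[0,1]$ and every $\tilde f$ with $\Sigma_{\tilde f-f}\preceq4\zeta^2I$,

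$$N\big((1-b)g+b\tilde f\big)\succeq N+\frac{b\gamma}{8}\,(N-N^2-\varepsilon I).$$

Iterating the lemma gives our main result. Put $\alpha_*=\alpha$ in the symmetric case and $\alpha_*=\alpha/\gamma$ otherwise.

**Theorem 1.** Run (2) with any $\beta\in(0,1]$, from a teacher with $\|g_0\|^2=d$. Suppose that every student is $\zeta$-trained, that $\Sigma_{e_t}\preceq\zeta^2I$, and that the augmentation is $(\gamma,\nu)$-concentrated on $\{w^\top u_t:|w|\le1,\ t\ge0\}$. Let $\varepsilon>0$ satisfy

$$\varepsilon\ge 2\nu+300\,(\alpha_*+\zeta)/\gamma .$$

If $\operatorname{Div}(g_0)\ge9\varepsilon$, then for **every** $t\ge 300\log^2(d/\varepsilon)/(\beta\gamma)$,

$$\operatorname{Div}(f_t)\ge1-4\varepsilon\qquad\text{and}\qquad\operatorname{Err}(G_{f_t})\le36\,\varepsilon .$$

A simple case shows the mechanism. Suppose that the two views are independent draws from one class, that the student fits exactly, and that $\beta=1$. Then $u_t(x)$ is the teacher's center for the class of $x$. By (T1), $\Sigma_{f_t}$ is proportional to $\Sigma_{u_t}^{1/2}$, and so $\operatorname{Div}(f_{t+1})=\operatorname{Div}(f_t)^{1/2}$. Every positive divergence tends to one.

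In general, the momentum affects only the time, and the error bound has no explicit dependence on $d$ or $K$. Divergence, which Huang et al. (2023) need for the final encoder, is now needed only weakly and only at the start. When $\alpha=\nu=0$, any teacher with linearly independent centers suffices if the students are trained accurately enough. A Gaussian random last layer gives such a teacher almost surely, provided that the hidden features have linearly independent centers.

### 3.1 Concentration via $(\sigma,\delta)$-Augmentation

In the setting of Huang et al. (2023), the augmentation is symmetric and views keep the class of their image, so $\alpha=0$. They call it a $(\sigma,\delta)$-augmentation if each class has a main part, of conditional probability at least $\sigma$, in which any two images have views at distance at most $\delta$.

**Proposition 3.3.** Consider a $(\sigma,\delta)$-augmentation. Suppose that, for each image and each of its views, a random view falls within distance $\delta$ of that view with probability at least $\pi>0$. Then the augmentation is $(\gamma,\nu)$-concentrated on the $\Lambda$-Lipschitz functions bounded by $H$, with

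$$\gamma=\pi/4,\qquad \nu=14\Lambda^2\delta^2+4H^2(1-\sigma).$$

For $\Lambda$-Lipschitz predictions bounded by $H$, Theorem 1 thus applies with $\varepsilon=O\big(H^2(1-\sigma)+\Lambda^2\delta^2+\zeta/\pi\big)$. Sharper concentration lowers both the error bound and the required initial signal.

## 4 Trained Networks Meet the Three Conditions

We give two ways to obtain (T1)–(T3). The first uses only stationarity. The second uses near-minimization on a finite sample.

### 4.1 Stationary Points

**Lemma 4.1.** Let $\|g\|^2\le d=\|f\|^2$ and let $W$ be invertible. Suppose that $\mathcal L(f,W;g)$ is stationary in $W$ and along every curve

$$s\mapsto\sqrt d\,(f+s\Delta)/\|f+s\Delta\|,\qquad \Delta=Xf+Yy,$$

where $X,Y$ are matrices. Then $W^\top W$ is a positive multiple of $\Sigma_f$, and (T2) and (T3) hold with $\zeta=\eta$. In particular, if $W\succ0$, the student is $\eta$-trained.

The directions $Xf$ come from a linear last layer. The directions $Yy$ are available whenever the network's tangent space contains the class-constant functions.

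At an equilibrium the teacher equals the student, whatever the form of averaging and however often it is applied. The next statement therefore covers simultaneous training on (1), in the style of either BYOL or SimSiam. It does not require $W\succeq0$.

**Corollary 4.2.** Let $(f,W)$ be as in Lemma 4.1 with $g=f$. Suppose that the augmentation is $(\gamma,\nu)$-concentrated on $\{w^\top Wf:|w|\le1\}$, and put $\varepsilon=2\nu+300(\alpha_*+\eta)/\gamma$. Then either $\operatorname{Div}(f)<9\varepsilon$ or $\operatorname{Div}(f)\ge1-4\varepsilon$.

### 4.2 Deep ReLU Networks on a Finite Sample

Assume that the augmentation is symmetric and $|x|\le1$. A network of depth $L\ge2$ is a map $Zh_\theta$, where $h_\theta$ consists of $L-1$ bias-free ReLU layers of arbitrary finite widths. Its *size* is $|\theta|^2+\|Z\|_F^2$. Let $\mathcal N(R)$ be the scalar networks of size at most $R$.

Draw $n$ independent images and reuse them at every step. Let $\hat{\mathbb E}$ average over these images and their augmentations. The encoder is $f=Qh_\theta$, and the student minimizes

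$$\hat{\mathbb E}|Wf(x)-g_t(x^+)|^2+\eta\|W\|_F^2+\lambda\big(|\theta|^2+\|WQ\|_F^2\big) \tag{4}$$

subject to $\hat{\mathbb E}|f|^2\le d$ and $W\succeq0$. The last term controls the size of the prediction network. We allow any student that is within $\lambda$ of the infimum and whose $(Q,W)$ is optimal given $\theta$. The teacher follows (2) with $e_t=0$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $g_0$ and $h$ be networks of size at most $B\ge1$, with $\|\Sigma_{g_0}\|_{\rm op}=1/2$ and $\|\Sigma_{h-y}\|_{\rm op}\le\varepsilon_{\rm app}$. Fix $\varepsilon>0$ and $\gamma\in(0,1]$, and choose

$$0<\eta\le\gamma\varepsilon,\qquad \lambda=\frac{(\gamma\varepsilon)^2}{dB},\qquad R=\frac{2d}{\lambda}.$$

Suppose that the augmentation is $(\gamma,\nu)$-concentrated on $\mathcal N(R)$, and that for some $p\in(0,1)$,

$$\varepsilon\ge\frac{\alpha+\varepsilon_{\rm app}}\gamma+\nu,\qquad \operatorname{Div}(g_0)\ge C\varepsilon,\qquad n\ge\frac{CR^{2L}\,(L+\log(1/p))}{(\gamma\varepsilon)^2}.$$

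Then, with probability at least $1-p$, simultaneously for all $\beta\in(0,1]$ and all $t\ge C\log^2(d/\varepsilon)/(\beta\gamma)$,

$$\operatorname{Err}(G_{u_t})\le C\varepsilon .$$

The classifier $G_{u_t}$ is a linear probe on $f_t$, and its error is measured on fresh data. The network $h$ only has to exist, since the algorithm never sees it. The sample size has no explicit dependence on the width, the input dimension or the number of steps. The training images may have pairwise disjoint views, and the hidden layers need not stay near their initialization.

## 5 Tightness and the Role of the Predictor

Write $Tg(x)=\mathbb E[g(x^+)\mid x]$. A student is *exact* if it satisfies (T1) and $u=Tg$. Exact students are $0$-trained. In this section $e_t=0$ and $\beta$ is arbitrary.

**Theorem 3.** For $0<\gamma\le1/4$ and $0<\alpha\le\gamma$, there is a symmetric augmentation with $K=d=2$ and leak $\alpha$, which is $(\gamma,0)$-concentrated on all functions, such that exact students behave as follows.

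1. From some teacher with $\operatorname{Div}(g_0)=\alpha/(2\gamma)$, every classifier on every $f_t$ has error at least $1/4$.
2. From some teacher with $\operatorname{Div}(g_0)=1-\alpha/(2\gamma)$, every classifier on every $f_t$ has error at least $\alpha/(4\gamma)$.

In the symmetric case, neither the threshold nor the error in Theorem 1 can therefore be improved by more than a constant. Finally, normalization alone does not prevent collapse.

**Proposition 5.1.** Suppose that the augmentation is symmetric and has finitely many views, which form a connected graph when views of a common image are joined. Remove the predictor, so that the best normalized student is $f_t=\sqrt d\,Tg_t/\|Tg_t\|$. If $\|g_0\|^2=d$ and $\mathbb Eg_0\ne0$, then $f_t$ converges to a constant and $\operatorname{Div}(f_t)\to0$.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Scale $f$ so that $\|\Sigma_f\|_{\rm op}=1$, and put $\varepsilon=1-\operatorname{Div}(f)$. We may assume $\varepsilon\le1/9$. The diagonal entries $n_k=p_k|\mu_k|^2$ of $M^\top M$ lie in $[1-\varepsilon,1]$. For $\psi_k=p_k\mu_k^\top f$,

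$$\|\psi_k-1_{C_k}\|^2\le p_kn_k-2p_kn_k+p_k\le p_k\varepsilon .$$

By Markov's inequality, $\sum_k(\psi_k-1_{C_k})^2<1/9$ outside an event of probability at most $9\varepsilon$. The classifier maximizes the score

$$\mu_k^\top f-|\mu_k|^2/2=(\psi_k-n_k/2)/p_k .$$

Since $n_k/2\in[4/9,1/2]$, outside that event the score is positive for the true class and negative for all others. ∎

### A.2 Proof of Lemma 3.2

**Step 1: directions of nearly full variance are aligned.** Put $\Sigma=\Sigma_u=S^4$. For $\varphi=w^\top u$, let $\bar\varphi=\mathbb E[\varphi(x)\mid\omega]$. By (T2) and conditional independence,

$$2\|\varphi\|^2\le2\,\mathbb E[\bar\varphi\cdot w^\top g(x^+)]\le\mathbb E\bar\varphi^2+|w|^2=\|\varphi\|^2-\mathcal E(\varphi)+|w|^2 .$$

Hence

$$\mathcal E(w^\top u)\le w^\top(I-\Sigma)w. \tag{5}$$

In particular, $S\preceq I$. We also have $\mathcal E(w^\top u)\le w^\top\Sigma w$. Split $w=\Sigma w+(I-\Sigma)w$, and apply (5) to the first part and this second bound to the other. Since $\sqrt{\mathcal E}$ is a seminorm,

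$$\mathcal E(w^\top u)\le2w^\top\big[\Sigma^2(I-\Sigma)+(I-\Sigma)^2\Sigma\big]w=2w^\top\Sigma(I-\Sigma)w. \tag{6}$$

Fix a unit $a\in\mathbb R^K$, and define

$$v=a^\top\mathbf v,\qquad F=\mathbb E[fv],\qquad m=\mathbb E[uv]=SF,\qquad D=m^\top(I-\Sigma)m .$$

Both $F$ and $m$ have norm at most one. By (5), (6) and $S^4\preceq S^2$,

$$\mathcal E(m^\top u)\le D,\qquad \mathcal E(F^\top u)\le2D. \tag{7}$$

**Step 2: $D$ dominates the logistic term.** Let $M=\langle u,\mathbf v\rangle$ and $\tilde N=M^\top M$, so that $m=Ma$. The function $m^\top u$ has squared norm $a^\top\tilde Na-D\le1$. Its projection onto $V$ has coordinates $\tilde Na$. By (3) and (7),

$$a^\top(\tilde N-\tilde N^2)a=D+\operatorname{dist}(m^\top u,V)^2\le2D/\gamma+\nu .$$

The matrices $B_g$ and $M$ are contractions, and (T3) gives $\|B_g-M\|_{\rm op}\le\zeta$. Thus $\|N-\tilde N\|_{\rm op}\le2\zeta$. Now use $N-N^2=\frac14I-(N-\frac12I)^2$ and $\|N-\frac12I\|_{\rm op}\le\frac12$, and the same facts for $\tilde N$. We obtain

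$$D\ge\frac\gamma2\Big(a^\top(N-N^2)a-\nu-2\zeta\Big). \tag{8}$$

**Step 3: the centers gain a multiple of $D$.** Since $s^2(1-s^4)\le4s(1-s)$ on $[0,1]$,

$$m^\top F-|m|^2=F^\top S(I-S)F\ge D/4 .$$

Let $\chi=m^\top f$. As $S$ is symmetric, $\chi=F^\top u$, so (3) and (7) apply to it:

$$m^\top F-m^\top B_fa=\mathbb E[\chi(x^+)(v(x^+)-v(x))]\le D/8+\tau .$$

Therefore $m^\top B_fa-|m|^2\ge D/8-\tau$.

Put $m_0=B_ga$ and $m_1=B_{\tilde f}a$. We have $|m_0-m|\le\zeta$ and $|m_1-B_fa|\le2\zeta$. The vectors $m_0$, $m$ and $B_fa$ have norm at most one. It follows that

$$m_0^\top(m_1-m_0)\ge D/8-\tau-5\zeta .$$

Consequently,

$$|(1-b)m_0+bm_1|^2\ge a^\top Na+2b\,(D/8-\tau-5\zeta).$$

Substituting (8) proves the claim, since $a$ was arbitrary. ∎

### A.3 Iterating the Inequality

**Proposition A.1.** Let $0<\varepsilon\le1/8$ and $\varepsilon\ge\nu+(16\tau+82\zeta)/\gamma$. Run (2) with $\Sigma_{e_t}\preceq\zeta^2I$. Suppose that, relative to $V$, all students are $\zeta$-trained and all $u_t$ are $(\gamma,\nu,\tau)$-admissible. Suppose also that $\Sigma_{g_0}\preceq\kappa_0^2I$ and $N(g_0/\kappa_0)\succeq4\varepsilon I$ for some $\kappa_0\in[1,\sqrt d]$.

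Then for every $t\ge300\log^2(d/\varepsilon)/(\beta\gamma)$ there are $\kappa_t,c_t\ge1$ such that both $\psi=u_t/\kappa_t$ and $\psi=f_t/c_t$ satisfy

$$\Sigma_\psi\preceq I,\qquad \langle\psi,\mathbf v\rangle^\top\langle\psi,\mathbf v\rangle\succeq(1-4\varepsilon)I .$$

*Proof.* Let $z_-<z_+$ be the roots of $z(1-z)=\varepsilon$. Then $1-z_+=z_-\le2\varepsilon$ and $z_+-z_-\ge1/2$. Put $z_0=4\varepsilon$. We construct $\kappa_t\in[1,d/\varepsilon]$ and $z_t\in[4\varepsilon,z_+)$ such that

$$\Sigma_{g_t}\preceq\kappa_t^2I,\qquad N_t:=N(g_t/\kappa_t)\succeq z_tI .$$

**Induction step.** Put $u=u_t/\kappa_t$ and $S=\Sigma_u^{1/4}$. Since $\kappa_t\ge1$, this $u$ is admissible and satisfies (T2) and (T3) against $g_t/\kappa_t$. By (T3),

$$\sigma_{\min}\langle u,\mathbf v\rangle\ge2\sqrt\varepsilon-\zeta\ge\sqrt\varepsilon .$$

So $u\ne0$ and $\|S\|_{\rm op}\ge\varepsilon^{1/4}$.

By (T1), $W_t=a\Sigma_{f_t}^{1/2}$ with $a>0$. Set $c_t=\sqrt{\kappa_t/a}$ and $f=f_t/c_t$. Then $\Sigma_f=S^2$, $u=Sf$ and $c_t^2\operatorname{tr}S^2=d$. Lemma 3.2 gives $S\preceq I$, and hence $1\le c_t\le\sqrt d\,\varepsilon^{-1/4}$. Define

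$$\tilde c_t=c_t+\zeta\le d/\varepsilon,\qquad \tilde f=\frac{f_t+e_t}{\tilde c_t},\qquad \kappa_{t+1}=(1-\beta)\kappa_t+\beta\tilde c_t,\qquad b_t=\frac{\beta\tilde c_t}{\kappa_{t+1}} .$$

The triangle inequality gives $\Sigma_{\tilde f}\preceq I$ and $\Sigma_{\tilde f-f}\preceq4\zeta^2I$. Also,

$$g_{t+1}/\kappa_{t+1}=(1-b_t)\,g_t/\kappa_t+b_t\tilde f ,$$

so $\Sigma_{g_{t+1}}\preceq\kappa_{t+1}^2I$. Put $h_t=b_t\gamma/8$. The map $z\mapsto z+h_t(z-z^2-\varepsilon)$ is increasing on $[0,1]$, which contains the spectrum of $N_t$. Lemma 3.2 therefore gives $N_{t+1}\succeq z_{t+1}I$, where

$$z_{t+1}=z_t+h_t(z_t-z_-)(z_+-z_t)\in[z_t,z_+).$$

**Total step size.** Put $\ell=\log(d/\varepsilon)\ge2$ and $q=\kappa_{t+1}/\kappa_t\le e^\ell$. We claim that

$$\log q\le2\ell b_t-\beta/2. \tag{9}$$

If $\tilde c_t<\kappa_t/2$, then $q\le1-\beta/2$ and (9) holds. Otherwise $b_t\ge\beta/2$, and it suffices to show $\log q\le(1+\ell)b_t$. This is clear for $q\le1$. For $q>1$ it follows from

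$$b_t=1-\frac{1-\beta}{q}\ge1-\frac1q\ge\frac{\log q}{1+\log q}.$$

Sum (9) and use $\log(\kappa_t/\kappa_0)\ge-\ell/2$. For $t$ in the stated range,

$$\sum_{i<t}b_i\ge\frac{\beta t}{4\ell}-\frac14\ge\frac{64}{\gamma}\log\frac1\varepsilon .$$

**Conclusion.** The ratio $o_t=(z_+-z_t)/(z_t-z_-)$ satisfies $o_0\le1/(2\varepsilon)$ and

$$\frac{o_{t+1}}{o_t}=\frac{1-h_t(z_t-z_-)}{1+h_t(z_+-z_t)}\le\frac1{1+h_t(z_+-z_-)}\le e^{-h_t/4}.$$

Thus $o_t\le\varepsilon/2$ and $z_t\ge1-3\varepsilon$. As in Step 2 above, $\langle u,\mathbf v\rangle^\top\langle u,\mathbf v\rangle$ is within $2\zeta\le\varepsilon$ of $N_t$. This proves the claim for $u$. The claim for $f$ follows from $\langle u,\mathbf v\rangle=S\langle f,\mathbf v\rangle$ and $\Sigma_f=S^2\preceq I$. ∎

### A.4 Proof of Theorem 1

Take $V=V_y$, and let $E$ be the event that $x$ and $x^+$ have different classes. Equal marginals give $\mathbb P[E,\,x^+\in C_k]=\mathbb P[E,\,x\in C_k]\le\alpha p_k$. Hence, for $v\in V_y$,

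$$\mathbb E[v(x^+)^21_E]\le\alpha\|v\|^2,\qquad \mathbb E(v(x^+)-v(x))^2\le4\alpha\|v\|^2. \tag{10}$$

The first part of (3) is assumed. Let $\Gamma$ denote the left side of the second part.

In the symmetric case,

$$\Gamma=\mathbb E\operatorname{Cov}(\varphi,v\mid\omega)\le\mathcal E(\varphi)/16+4\mathcal E(v), \tag{11}$$

and $\mathcal E(v)\le2\alpha$ by (10). We may take $\tau=8\alpha$.

In the general case, split $\varphi$ into its projection onto $V_y$ and the remainder. The difference $v(x^+)-v(x)$ vanishes outside $E$. Cauchy–Schwarz and (10) give

$$\Gamma\le2\alpha+2\sqrt\alpha\operatorname{dist}(\varphi,V_y)\le\frac{18\alpha}\gamma+\frac\gamma{16}\operatorname{dist}(\varphi,V_y)^2 .$$

We may take $\tau=18\alpha/\gamma+\gamma\nu/16$.

In both cases $\varepsilon\ge\nu+(16\tau+82\zeta)/\gamma$. Also $\varepsilon\le1/9$, because $\operatorname{Div}(g_0)\le1$. Let $\kappa_0^2=\|\Sigma_{g_0}\|_{\rm op}\in[1,d]$. By (10),

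$$\sigma_{\min}(B_{g_0/\kappa_0})\ge\sqrt{\operatorname{Div}(g_0)}-2\sqrt\alpha\ge2\sqrt\varepsilon .$$

Proposition A.1 and Lemma 3.1 complete the proof. ∎

### A.5 Proof of Proposition 3.3

Let $\bar\varphi(\omega)$ and $s(\omega)$ be the mean and variance of $\varphi$ over the views of $\omega$. For independent $\omega,\omega'$ from a common random class,

$$\operatorname{dist}(\varphi,V_y)^2=\mathcal E(\varphi)+\tfrac12\mathbb E(\bar\varphi(\omega)-\bar\varphi(\omega'))^2 .$$

Suppose that both images are in the main part, and choose a view of each, at distance at most $\delta$ from one another. Conditioning on the $\delta$-ball around the chosen view changes $\bar\varphi(\omega)$ by at most $\sqrt{s(\omega)/\pi}$, by Cauchy–Schwarz. The two conditioned means differ by at most $3\Lambda\delta$. Hence

$$(\bar\varphi(\omega)-\bar\varphi(\omega'))^2\le27\Lambda^2\delta^2+3\big(s(\omega)+s(\omega')\big)/\pi .$$

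The remaining pairs have probability at most $2(1-\sigma)$ and squared difference at most $4H^2$. Take expectations and use $\mathbb Es=\mathcal E(\varphi)$. ∎

## B Proofs for Section 4

Summing (T2) over a basis gives $\mathbb E[r^\top u]\ge0$. Since $g(x^+)=r+u(x)$, condition (T2) implies

$$\mathbb E|r|^2+\|u\|^2\le\|g\|^2. \tag{12}$$

### B.1 Stationary Points

*Proof of Lemma 4.1.* Stationarity in $W$ gives $\mathbb E[rf^\top]=\eta W$. Hence $\mathbb E[ru^\top]=\eta WW^\top\succeq0$, which is (T2).

Stationarity along $\Delta$ gives $\mathbb E[r^\top W\Delta]=\rho\,\mathbb E[f^\top\Delta]$, where $\rho=\mathbb E[r^\top Wf]/d=\eta\|W\|_F^2/d>0$. Therefore, for unit $v\in V_y$,

$$\eta W^\top W=\rho\Sigma_f,\qquad W^\top\mathbb E[rv]=\rho F,\quad\text{where }F=\mathbb E[fv].$$

It follows that $|\mathbb E[rv]|^2=\rho\eta\,F^\top\Sigma_f^{-1}F\le\rho\eta$, by Bessel's inequality. Finally, $\Sigma_u=(\eta/\rho)(WW^\top)^2$, so (12) gives

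$$(\rho d/\eta)^2=\|W\|_F^4\le d\operatorname{tr}(WW^\top)^2\le d^2\rho/\eta .$$

Thus $\rho\le\eta$, which proves (T3). ∎

*Proof of Corollary 4.2.* Write $W=PO$ with $P\succ0$ and $O$ orthogonal. By Lemma 4.1, the pair $(O^{t+1}f,\,O^tPO^{-t})$ is $\eta$-trained against $O^tf$, and its prediction is $O^tWf$. These pairs form a run of (2) with $\beta=1$ and $e_t=0$, along which the divergence is constant. Apply Theorem 1. ∎

### B.2 Near-Minimizers Are Trained

In this subsection all expectations and function norms are empirical. The proof uses the factorization formula for the nuclear norm (Srebro et al., 2004) and the device of adding a subnetwork to a loss minimizer (Błasiok et al., 2024).

**Lemma B.1.** Let $\|g\|^2\le d$. Suppose that an orthonormal basis of $V$ is computed by a network of size at most $B'\ge1$. Then students allowed in Section 4.2 exist. Each is $\zeta$-trained relative to $V$ with $\zeta=3\eta+\sqrt{2\lambda dB'}$, and its prediction has size at most $d/\lambda+1$.

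*Proof.* Let $\|u\|_*=\operatorname{tr}\Sigma_u^{1/2}$, the nuclear norm of the map $w\mapsto w^\top u$. For $u=Wf$, put $o=(\Sigma_u^\dagger)^{1/2}u$. Then $\Sigma_o$ is the projection $P$ onto the range of $\Sigma_u$, and

$$\|u\|_*=\mathbb E[(W^\top o)^\top f]\le\|PW\|_F\|f\|\le\sqrt d\,\|W\|_F. \tag{13}$$

So (4) is at least $J(\theta,WQ)$, where

$$J(\theta,Z)=\mathbb E|Zh_\theta(x)-g(x^+)|^2+\frac\eta d\|Zh_\theta\|_*^2+\lambda(|\theta|^2+\|Z\|_F^2).$$

For fixed $\theta$, this is strictly convex and coercive in $Z$. The rows of its minimizer lie in the range of $\Sigma_{h_\theta}$, since projecting them there preserves $u=Zh_\theta$ and lowers the norm. Hence $Z$ and $\Sigma_u$ have the same range. The choice

$$W=\sqrt{\|u\|_*/d}\;\Sigma_u^{1/4},\qquad Q=W^\dagger Z$$

is then feasible and attains $J(\theta,Z)$. Thus allowed students exist. Each of them minimizes $J(\theta,\cdot)$, is within $\lambda$ of $\inf J$, and gives equality in (13). Comparison with the zero network gives the size bound.

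**(T1).** If $u\ne0$, equality in (13) forces $PW=W$, $\|f\|^2=d$ and $f=aW^\top o$ for some $a>0$. Hence $\Sigma_f=a^2W^2$.

**(T2).** For a unit vector $w$ and $s\in[0,1]$, replacing $Z$ by $(I-sww^\top)Z$ increases neither penalty. The derivative of the squared error at $s=0$ is $2\mathbb E[(w^\top r)(w^\top u)]$, which must therefore be nonnegative.

**(T3).** For unit $v\in V$, put $\xi=\mathbb E[rv]$. By (12), $|\xi|\le\sqrt d$ and $\|u\|_*\le\sqrt d\,\|u\|\le d$. Placing two networks side by side computes $u+\xi v$ with additional size at most $dB'$. This lowers the squared error by $|\xi|^2$. It raises the nuclear-norm term by at most $(\eta/d)(2d|\xi|+|\xi|^2)\le3\eta|\xi|$. Near-optimality gives

$$|\xi|^2\le3\eta|\xi|+\lambda dB'+\lambda ,$$

and the bound follows. ∎

### B.3 Proof of Theorem 2

Hats denote empirical quantities, and $O(\cdot)$ hides absolute constants that do not depend on $C$. Since $C\varepsilon\le\operatorname{Div}(g_0)\le1$, choosing $C$ large makes $\varepsilon$ small. Put $\Delta=\gamma\varepsilon$.

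**Step 1: one event for all times.** We use Theorem 1 of Golowich et al. (2018). For inputs in the unit ball, scalar ReLU networks of depth $L$ whose layers have Frobenius norms at most $M_1,\dots,M_L$ have empirical Rademacher complexity at most

$$\frac{(\sqrt{2L\log2}+1)\prod_jM_j}{\sqrt n}.$$

This does not depend on the widths. By zero padding and monotone convergence, it also holds for the union over all widths. Thus $\mathcal N(R)$ is bounded by $H=R^{L/2}$ and has complexity at most $3H\sqrt{L/n}$.

By the identity $4ab=(a+b)^2-(a-b)^2$ and the contraction inequality, the classes of products $\varphi(x)\psi(x)$ and $\varphi(x)\psi(x^+)$ have complexity $O(H^2\sqrt{L/n})$. Symmetrization bounds their expected uniform deviation when one pair of views is drawn per image. By Jensen's inequality, averaging over the views can only reduce it. McDiarmid's inequality then gives, with probability at least $1-p$, for all $\varphi,\psi\in\mathcal N(R)$,

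$$|(\hat{\mathbb E}-\mathbb E)\varphi(x)\psi(x)|\le\Delta,\qquad|(\hat{\mathbb E}-\mathbb E)\varphi(x)\psi(x^+)|\le\Delta. \tag{14}$$

We work on this event. It implies $|\hat{\mathcal E}-\mathcal E|\le2\Delta$ on $\mathcal N(R)$ and $\hat\Sigma_{g_0}\preceq I$. By convexity, $\hat{\mathbb E}|g_t|^2\le d$ for all $t$.

**Step 2: the hypotheses of Proposition A.1 hold on the sample.** We have $\hat\Sigma_h=I+O(\sqrt\varepsilon)$, so $\frac12I\preceq\hat\Sigma_h\preceq2I$. Let $V$ be spanned by the coordinates of $h$, with basis $\mathbf v=\hat\Sigma_h^{-1/2}h$ of size at most $2B$. By Lemma B.1, all students are $5\gamma\varepsilon$-trained relative to $V$, and $w^\top u_t\in\mathcal N(R)$ for $|w|\le1$.

For unit $a$, (10) gives

$$\hat{\mathcal E}(a^\top h)\le4\alpha+2\varepsilon_{\rm app}+2\Delta\le6\gamma\varepsilon .$$

So $\hat{\mathcal E}(v)\le12\gamma\varepsilon$ for empirically unit $v\in V$. By (11), we may take $\tau=48\gamma\varepsilon$.

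Now let $\varphi\in\mathcal N(R)$ with $\hat{\mathbb E}\varphi^2\le1$, and put $a=\mathbb E[\varphi y]$. Then $|a|^2\le2$, and (14) gives

$$\hat{\mathbb E}(\varphi-a^\top h)^2\le2\operatorname{dist}(\varphi,V_y)^2+4\varepsilon_{\rm app}+6\Delta\le\frac2\gamma\hat{\mathcal E}(\varphi)+16\varepsilon .$$

Every $u_t$ is therefore empirically $(\gamma/2,\,16\varepsilon,\,48\gamma\varepsilon)$-admissible. We may use the error parameter $\hat\varepsilon=C_1\varepsilon$ for an absolute constant $C_1$.

For the initial teacher, (10) and (14) give

$$\big\|\hat{\mathbb E}[g_0(x^+)h(x)^\top]-\langle g_0,y\rangle\big\|_{\rm op}\le\Delta+\sqrt{\varepsilon_{\rm app}}+2\sqrt\alpha\le4\sqrt\varepsilon .$$

Since $\sigma_{\min}\langle g_0,y\rangle\ge\sqrt{C\varepsilon/2}$, we get $\hat N(g_0)\succeq4\hat\varepsilon I$ for large $C$. Proposition A.1 applies with $\kappa_0=1$.

**Step 3: return to the population.** Fix $t$ in the stated range, and put $u=u_t/\kappa_t$. For unit $a$, let $w=\hat{\mathbb E}[u\,a^\top h]$ and $q=\hat{\mathbb E}(a^\top h)^2\le2$. Proposition A.1 gives $\hat\Sigma_u\preceq I$ and $(1-4\hat\varepsilon)q\le|w|^2\le q$. Hence

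$$\hat{\mathbb E}(w^\top u-a^\top h)^2+w^\top(I-\hat\Sigma_u)w=q-|w|^2\le8\hat\varepsilon .$$

Both terms on the left are nonnegative, so each is $O(\varepsilon)$. Transferring them by (14) and replacing $h$ by $y$ yields

$$\|w^\top u-a^\top y\|^2+w^\top(I-\Sigma_u)w\le O(\varepsilon).$$

With $M=\langle u,y\rangle$, the left side equals $1-2w^\top Ma+|w|^2$, which is at least $1-|Ma|^2$. Thus $M^\top M\succeq(1-O(\varepsilon))I$. Since also $\Sigma_u\preceq(1+\Delta)I$, we have $\operatorname{Div}(u_t)\ge1-O(\varepsilon)$. Lemma 3.1 completes the proof. ∎

## C Proofs for Section 5

*Proof of Theorem 3.* Put $q=\alpha/(2\gamma)\le1/2$. There are four views, with $C_i=\{c_i,z_i\}$ for $i=1,2$. Each $c_i$ has mass $(1-q)/2$ and each $z_i$ has mass $q/2$.

For each pair $(i,j)$, include an image of probability $2q\gamma$ whose view is $z_i$ or $c_j$ with equal chance. These images use mass $2q\gamma\le q/2$ of each view. Give the remaining mass to images with a single view. The leak is $2q\gamma=\alpha$, and

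$$\mathcal E(\varphi)\ge\frac{q\gamma}2\sum_i(\varphi(z_i)-\varphi(c_i))^2\ge\gamma\operatorname{dist}(\varphi,V_y)^2 .$$

The operator $T$ preserves the property $\varphi(c_1)=\varphi(c_2)$, and also the property $\varphi(z_1)=\varphi(z_2)$. By (T1), an exact student with nonzero prediction satisfies $f_t=W_t^\dagger Tg_t$. The whole run therefore preserves each property. For the two teachers below, the first coordinate remains a positive constant and the second keeps mean zero, so the predictions are nonzero.

For part 1, take $g_0=\big(1,(1_{z_1}-1_{z_2})/\sqrt q\big)$. Then $\Sigma_{g_0}=I$ and $\operatorname{Div}(g_0)=q$. No $f_t$ distinguishes $c_1$ from $c_2$, so the error is at least $(1-q)/2\ge1/4$.

For part 2, take $g_0=\big(1,(1_{c_1}-1_{c_2})/\sqrt{1-q}\big)$. Then $\Sigma_{g_0}=I$ and $\operatorname{Div}(g_0)=1-q$. No $f_t$ distinguishes $z_1$ from $z_2$, so the error is at least $q/2$. ∎

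*Proof of Proposition 5.1.* The operator $T$ is self-adjoint and positive semidefinite. By connectivity, its norm $\rho$ on mean-zero functions is less than one.

By convexity $\|g_t\|^2\le d$, so $c_t=\sqrt d/\|Tg_t\|\ge1$. Each step multiplies $\mathbb Eg_t$ by $1-\beta+\beta c_t$. It multiplies $\|g_t-\mathbb Eg_t\|$ by at most $1-\beta+\beta c_t\rho$. The ratio $\|g_t-\mathbb Eg_t\|/|\mathbb Eg_t|$ is therefore multiplied by at most $1-\beta(1-\rho)<1$.

Hence $f_t\to\sqrt d\,\mathbb Eg_0/|\mathbb Eg_0|$. The centers of this limit coincide, so $\operatorname{Div}(f_t)\to0$. ∎
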